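# Logspline Density Estimation under Interval Censoring: a Kiefer–Wolfowitz Theorem for Turnbull's Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A logspline density can be fitted to incomplete data by matching its B-spline moments to those of a non-parametric maximum likelihood estimator. For right-censored data this is justified by the root-$n$ rate of the product-limit estimator. We show that the method remains rate optimal for interval-censored data, where no root-$n$ rate is available. The lifetime density is assumed to be positive and Hölder continuous on its compact support, and the inspection scheme to have Lipschitz intensities that cover the support. The number of inspections may be random, and inspections may be arbitrarily close. The main theorem approximates the integrals of Turnbull's estimator against all functions of bounded variation by an empirical process, with error $n^{-2/3}$ up to logarithms. For log-densities of Besov smoothness $\alpha>1/2$ and integrability $p\ge2$, the logspline estimate with suitably many knots then attains the minimax Kullback–Leibler rate. This rate is $(n\log n)^{-2\alpha/(2\alpha+3)}$ if the intensity of consecutive inspections is positive on the diagonal, and $n^{-2\alpha/(2\alpha+3)}$ if it vanishes on a segment of the diagonal. We also obtain the conjectured normal limit of the kernel-smoothed maximum likelihood estimator, with an explicit variance.

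*Key words:* Besov space, interval censoring, Kiefer–Wolfowitz theorem, MILE, minimax rate, non-separated case, smoothed maximum likelihood estimator

## 1. Introduction

This paper is concerned with density estimation for interval-censored data. Let $X$ be a lifetime with density $f$ and distribution function $F$ on $[0,1]$. The subject is inspected at times $0<T_1<\dots<T_\nu<1$, independently of $X$, where $\nu\ge1$ may be random. These times cut $(0,1]$ into $\nu+1$ intervals, and only the interval $(L,R]$ containing $X$ is recorded. The sample consists of $n$ independent copies $(L_i,R_i)$ of $(L,R)$. For $\nu=1$ these are current status data, $\nu=2$ is known as case 2, and the general model is mixed case interval censoring (Schick & Yu, 2000). The scheme is called separated if consecutive inspections are at least a fixed distance apart.

A non-parametric maximum likelihood estimator (NPMLE; Turnbull, 1976) is any distribution function $\hat F$, with $\hat F(0)=0$ and $\hat F(1)=1$, that maximizes $\sum_i\log\{\hat F(R_i)-\hat F(L_i)\}$.

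In logspline estimation the log-density is modelled by a spline. Rates for complete data were obtained by Stone (1990) and Barron & Sheu (1991). Kooperberg & Stone (1992) fitted logsplines to interval-censored data by maximizing the full likelihood, which need not be concave. For right-censored and left-truncated data, Koo, Kooperberg & Park (1999) restored concavity by integrating the complete-data log-likelihood against the product-limit estimator. They called the maximizer the maximum incomplete likelihood estimator (MILE). Their analysis rests on the product-limit estimator being more accurate than the density estimate.

The MILE can be defined in the same way from Turnbull's estimator, but that justification is lost. The NPMLE has a cube-root rate for current status data and in the separated case 2 (Groeneboom & Wellner, 1992; Groeneboom, 1996). Without separation, the pointwise minimax rate in the absence of further smoothness is $(n\log n)^{-1/3}$ (Birgé, 1999). Inserting a cube-root bound into the argument of Koo *et al.* gives only the Kullback–Leibler rate $n^{-2\alpha/(3\alpha+3)}$ for smoothness $\alpha$. To do better, one must show that the errors of $\hat F$ cancel when integrated against functions with shrinking supports.

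Several results of this kind are known. For current status data, Huang & Wellner (1995) treated fixed linear functionals, and Groeneboom *et al.* (2010) treated kernel smoothing. For estimators defined through convex minorants, the cancellation is expressed by the theorem of Kiefer & Wolfowitz (1976) and its extensions (Durot & Lopuhaä, 2014). With two or more inspections $\hat F$ has no explicit form. Geskus & Groeneboom (1997, 1999) proved efficiency for fixed smooth functionals in case 2, with and without separation. Groeneboom & Ketelaars (2011) conjectured a normal limit for the kernel-smoothed NPMLE in case 2; see also Groeneboom & Jongbloed (2014). Groeneboom (2014) proved such a limit for a different smooth estimator, in the separated case. We know of no proof of the conjecture without separation.

We prove a Kiefer–Wolfowitz theorem for mixed case interval censoring, with no separation condition. It requires that $f$ be positive and Hölder continuous, and that the inspection intensities be Lipschitz and cover $[0,1]$. Under these conditions the conjectured normal limit follows. So does rate optimality of the MILE over the Besov classes of Koo *et al.*, in the two regimes described in the abstract.

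The proof borrows the integral equation of Geskus & Groeneboom, perturbations of the form $\Phi\circ\hat F$ as in Huang & Wellner (1995), and the level-set iteration of De Giorgi (1957). The new step is to write the resulting scores as mixtures of indicators of quadrants. This reduces all the probability in the argument to one inequality for a Vapnik–Chervonenkis class.

Section 2 defines the estimator and the information equation. The asymptotic results are stated in section 3. Section 4 describes the computation, section 5 gives examples, and section 6 contains the proofs.

## 2. Logspline densities and the information equation

The letters $C$ and $c$ denote positive constants that depend only on the constants in the assumptions and may change from line to line. We write $Qg=\int g\,dQ$. For a function $\psi$ on $[0,1]$, set $\Delta\psi=\psi(v)-\psi(u)$, regarded as a function of $(u,v)$. Set $\|\psi\|_V=\|\psi\|_\infty+\mathrm{TV}(\psi)$, where TV is total variation.

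### 2.1. Logspline densities

Let $\mathscr S_j$ be the space of splines of order $q\ge2$ on $[0,1]$ with simple knots at the multiples of $2^{-j}$. It has a B-spline basis $B_1,\dots,B_J$, where $J=2^j+q-1$. For $s=\sum_i\theta_iB_i$,
$$\|s\|_\infty\le|\boldsymbol\theta|\le C\sqrt J\,\|s\|_2 . \tag{2.1}$$
For every continuous $g$ there is an $s\in\mathscr S_j$ such that
$$\|s\|_\infty\le C\|g\|_\infty,\qquad \|g-s\|_2\le C\omega_q(g,2^{-j})_2, \tag{2.2}$$
where $\omega_q(g,\cdot)_p$ is the $L_p$ modulus of smoothness of order $q$. See DeVore & Lorentz (1993, ch. 5 and 7) for both facts.

Following Koo *et al.* (1999), define the concave function
$$l(s)=\int s\,d\hat F-\log\int_0^1e^{s(x)}dx,\qquad s\in\mathscr S_j .$$
If it has a maximizer $\hat s$, which is then unique up to an additive constant, the MILE is $\hat f=e^{\hat s}/\int e^{\hat s}$. Its error is measured by $D(f\|\hat f)=\int f\log(f/\hat f)$.

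### 2.2. The inspection scheme

Put $T_0=0$ and $T_{\nu+1}=1$, and let $\mu(A)$ be the expected number of pairs $(T_i,T_{i+1})$ in $A$. The law of $(L,R)$ is given by $dP=\Delta F\,d\mu$. The empirical law of the sample is denoted by $P_n$.

We suppose that $\mu$ has a density $h_0(v)$ on the segment $u=0$, a density $h_1(u)$ on the segment $v=1$, and a density $h(u,v)$ on $0<u<v<1$. Thus $h_0$ and $h_1$ are the densities of the first and last inspection times. Extend $h$ to the unit square by symmetry. Our conditions are:

**(A1)** $M^{-1}\le f\le M$ and $|f(x)-f(y)|\le M|x-y|^\gamma$ on $[0,1]$, for some $\gamma\in(0,1)$;

**(A2)** $h_0$, $h_1$ and $h$ are bounded by $M$ and Lipschitz with constant $M$, and $h_0+h_1\ge M^{-1}$.

By telescoping, every bounded Borel function $\psi$ satisfies
$$\int\Delta\psi\,d\mu=\psi(1)-\psi(0). \tag{2.3}$$
Each inspection ends one interval and begins another, so
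$$h_0(x)+\int_0^xh(x,y)\,dy=h_1(x)+\int_x^1h(x,y)\,dy\ge\frac1{2M}. \tag{2.4}$$
In particular $h_0$ is bounded below near $0$, and $h_1$ near $1$. Hence, for $0\le\delta\le1$,
$$\frac{h_0(x)}{x+\delta}+\frac{h_1(x)}{1-x+\delta}\ge c\,w_\delta(x),\qquad\text{where } w_\delta(x)=\frac1{x+\delta}+\frac1{1-x+\delta}\ge1 . \tag{2.5}$$

### 2.3. The information equation

Set
$$V(x)=\frac{h_0(x)}{F(x)}+\frac{h_1(x)}{1-F(x)},\qquad k(x,y)=\frac{h(x,y)}{|F(x)-F(y)|},$$
$$\mathscr I\phi(x)=V(x)\phi(x)+\int_0^1k(x,y)\{\phi(x)-\phi(y)\}\,dy .$$
Let $\mathscr V$ be the space of right-continuous functions $\phi$ of bounded variation with $\phi(x)=O\{x(1-x)\}$. Since $\int|\phi(x+z)-\phi(x)|\,dx\le|z|\,\mathrm{TV}(\phi)$, we have for $\beta>0$
$$\iint_{|x-y|\le r}|\phi(x)-\phi(y)|\,|x-y|^{\beta-2}\,dx\,dy\le 2\beta^{-1}r^\beta\,\mathrm{TV}(\phi). \tag{2.6}$$
Thus $\mathscr I$ maps $\mathscr V$ into $L_1$. If $\phi\in\mathscr V$, and $\psi$ is bounded with $\psi(0)=\psi(1)=0$, then
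$$\int_0^1\psi\,\mathscr I\phi\,dx=\int\frac{\Delta\phi\,\Delta\psi}{\Delta F}\,d\mu=:\mathscr E(\phi,\psi),\qquad \mathscr E(\phi,\phi)\ge c\|\phi\|_2^2. \tag{2.7}$$
For Lipschitz $\phi$, $\mathscr E(\phi,\phi)$ is the Fisher information of the path $F+\tau\phi$ at $\tau=0$.

**Lemma 1**
*Suppose that (A1) and (A2) hold. For every $\kappa$ of bounded variation there is a unique $\phi_\kappa\in\mathscr V$ with $\mathscr I\phi_\kappa=\kappa$ almost everywhere. It satisfies*
$$|\phi_\kappa(x)|\le C\|\kappa\|_\infty\,x(1-x),\qquad \int w_\delta\,|d\phi_\kappa|\le C\log(1/\delta)\,\|\kappa\|_V\quad(0<\delta\le\tfrac12).$$

Define $\xi_\kappa=\Delta\phi_\kappa/\Delta F$. By (2.3) and (2.7),
$$P\xi_\kappa=0,\qquad P\xi_\kappa^2=\mathscr E(\phi_\kappa,\phi_\kappa)=\int\kappa\phi_\kappa .$$
In case 2, $\xi_\kappa$ is the canonical gradient of $\int\kappa F\,dx$ studied by Geskus & Groeneboom.

**Lemma 2**
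*If (A1) and (A2) hold, then $P\xi_\kappa^2\le C\|\kappa\|_2^2$. If also $\min_xh(x,x)>0$, and $\kappa$ vanishes outside an interval of length $b\le1/2$, then $P\xi_\kappa^2\le C\|\kappa\|_2^2/\log(1/b)$, where $C$ may depend on this minimum.*

## 3. Asymptotic results

The main result is a linear representation of the NPMLE.

**Theorem 1**
*Suppose that (A1) and (A2) hold. There are $C$ and $n_0$, depending only on $M$ and $\gamma$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For every NPMLE $\hat F$ and every $\kappa$ of bounded variation,*
$$\left|\int_0^1\kappa(\hat F-F)\,dx-(P_n-P)\{\xi_\kappa 1(\Delta F>n^{-1/3})\}\right|\le C\,\frac{(\log n)^9}{n^{2/3}}\,\|\kappa\|_V . \tag{3.1}$$
*Moreover, $P\{|\xi_\kappa|1(\Delta F\le n^{-1/3})\}\le Cn^{-2/3}\|\kappa\|_V$. Hence, for every non-random sequence $\kappa_n$,*
$$\int_0^1\kappa_n(\hat F-F)\,dx=\frac1n\sum_{i=1}^n\xi_{\kappa_n}(L_i,R_i)+O_P\{n^{-2/3}(\log n)^9\|\kappa_n\|_V\}. \tag{3.2}$$

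For density estimation we use the Besov norm
$$\|g\|_{\mathscr B_{\alpha pp'}}=\|g\|_p+\left[\int_0^1\{t^{-\alpha}\omega_q(g,t)_p\}^{p'}\frac{dt}t\right]^{1/p'},$$
with a supremum if $p'=\infty$. Let $\mathscr F$ be the class of densities with $\|\log f\|_{\mathscr B_{\alpha pp'}}\le M$. We assume:

**(A3)** $\frac12<\alpha<q$, $2\le p\le\infty$ and $1\le p'\le\infty$;

**(A4)** either (a) $h(x,x)>0$ for all $x\in[0,1]$, or (b) $h(x,x)=0$ for all $x$ in an interval of positive length.

Since $\alpha>1/p$, the Besov embedding theorem shows that (A1) holds uniformly over $\mathscr F$, with other constants. Set $\lambda_n=\log n$ in case (a) and $\lambda_n=1$ in case (b), and let $r_n=(n\lambda_n)^{-2\alpha/(2\alpha+3)}$.

**Theorem 2**
*Fix an inspection scheme, and suppose that (A2)–(A4) hold.*

*(i) If $J\asymp(n\lambda_n)^{1/(2\alpha+3)}$, then*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathscr F}\Pr\{\hat f\text{ does not exist, or }D(f\|\hat f)>Ar_n\}=0 .$$

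*(ii) There is a $c>0$ such that, for large $n$, every density estimator $\tilde f$, even one that uses knowledge of $\mu$, satisfies*
$$\sup_{f\in\mathscr F}\Pr\{D(f\|\tilde f)\ge cr_n\}\ge1/8 .$$

For kernel smoothing, define the local information at scale $b$ by
$$I_b(x)=V(x)+\int_{|y-x|>b}k(x,y)\,dy .$$
Let $0<t<1$ and $b\to0$. If $h(t,t)=0$, then $I_b(t)$ tends to the finite limit $I_0(t)$. Otherwise $I_b(t)\sim2h(t,t)\log(1/b)/f(t)$.

**Theorem 3**
*Suppose that (A1) and (A2) hold. Let $0<t<1$, and let $K\not\equiv0$ be a Lipschitz function on the line that vanishes outside $[-1,1]$. If $b\to0$ and $b\ge n^{-\beta}$ for some $\beta<1/3$, then*
$$\sqrt{nbI_b(t)}\int\frac1bK\Big(\frac{t-x}b\Big)\{\hat F(x)-F(x)\}\,dx\ \xrightarrow{d}\ N\Big(0,\int K^2\Big).$$

*Remark 1.* Let $K$ also be a symmetric probability density, and let $f$ be differentiable at $t$. The smoothed maximum likelihood estimator is $\tilde F(t)=\int b^{-1}K\{(t-x)/b\}\hat F(x)\,dx$. If $h(t,t)>0$ and $b=a(n\log n)^{-1/5}$, theorem 3 and Taylor's formula give
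$$(n\log n)^{2/5}\{\tilde F(t)-F(t)\}\xrightarrow{d}N\left(\frac{a^2f'(t)}2\int x^2K(x)\,dx,\ \frac{5f(t)}{2a\,h(t,t)}\int K^2\right).$$
If $h(t,t)=0$ and $b=an^{-1/5}$, the rate is $n^{2/5}$, the mean is the same, and the variance is $\int K^2/\{aI_0(t)\}$. Applying theorem 3 to the derivative of a smooth kernel gives the limit law of the kernel density estimator.

*Remark 2.* Taking $\kappa=1_{[0,t]}$ in (3.1) approximates $\int_0^t\hat F$ uniformly in $t$, with the exponent $2/3$ of Kiefer & Wolfowitz (1976). We have not optimized the power of the logarithm. For fixed $\kappa$, (3.2) extends the asymptotic normality in Geskus & Groeneboom (1999) to mixed case censoring and to weights of bounded variation.

*Remark 3.* For $\alpha>3$, which cubic splines allow, $r_n=o(n^{-2/3})$. The Hellinger error of the density estimate is then of smaller order than the cube-root rate. So the MILE does not require a first-stage estimator that converges faster than itself.

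*Remark 4.* The results do not cover truncation or data-driven knots, and the choice of $J$ in theorem 2 depends on $\alpha$ and on the case in (A4). They do not determine the limit law of the unsmoothed $\hat F(t)$.

## 4. Practical implementation

The MILE requires two concave maximizations. The first computes $\hat F$, whose mass may be placed on the observed right end points. The second solves
$$\int B_i\hat f\,dx=\int B_i\,d\hat F,\qquad 1\le i\le J.$$
This is a complete-data logspline fit with the jumps of $\hat F$ as case weights. Neither step has non-global local maxima, and neither uses $\mu$ or the information equation.

## 5. Examples

In the first two examples, $g$ is a positive Lipschitz density on $[0,1]$ with distribution function $G$.

*Current status data.* If the single inspection time has density $g$, then $h_0=h_1=g$ and $h=0$. Conditions (A2) and (A4)(b) hold. Here $I_0=g/\{F(1-F)\}$, and remark 1 agrees with Groeneboom *et al.* (2010).

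*Independent inspections.* For a fixed number $\nu\ge2$ of independent inspection times with density $g$,
$$h_0=\nu g(1-G)^{\nu-1},\qquad h_1=\nu gG^{\nu-1},\qquad h(u,v)=\nu(\nu-1)g(u)g(v)(1-\Delta G)^{\nu-2}.$$
Conditions (A2) and (A4)(a) hold. A second inspection therefore improves the minimax rate, whereas any further fixed number of inspections does not.

*Poisson visits.* For a Poisson process of rate $a$, conditioned to have a point in $(0,1)$, we have $h_0(x)=h_1(1-x)=ae^{-ax}/(1-e^{-a})$ and $h(u,v)=a\,h_0(v-u)$. Again (A2) and (A4)(a) hold.

*Separated inspections.* If $\nu=2$ and $h(u,v)$ is proportional to $(v-u-\eta)_+$ with $0<\eta<1/2$, then (A2) and (A4)(b) hold.

## 6. Proof of asymptotic results

### 6.1. The information equation

*Proof of lemma 1.* Uniqueness follows from (2.7). By (A1), (A2) and (2.5),
$$V\asymp w_0,\qquad |V'|\le Cw_0^2,\qquad k(x,y)\le C/|x-y| .$$
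For $\eta>0$ let $k_\eta(x,y)=h(x,y)/\{|F(x)-F(y)|+\eta\}$, and let $\mathscr I_\eta$ be $\mathscr I$ with $k_\eta$ in place of $k$. The derivative $\dot k_\eta=(\partial_x+\partial_y)k_\eta$ satisfies, almost everywhere and for all $\eta\ge0$,
$$|\dot k_\eta(x,y)|\le \frac C{|x-y|}+\frac{C|f(x)-f(y)|}{|x-y|^2}\le C|x-y|^{\gamma-2}. \tag{6.1}$$

First let $\kappa$ be smooth. The equation $\mathscr I_\eta\phi=\kappa$ reads
$$\phi(x)=\frac{\kappa(x)+\int k_\eta(x,y)\phi(y)\,dy}{V(x)+\int k_\eta(x,y)\,dy}.$$
The right side defines a contraction of $C[0,1]$. The reciprocal of the denominator is Lipschitz and vanishes at $0$ and $1$, so the fixed point $\phi$ has these two properties as well.

Let $\zeta=F(1-F)$. Direct calculation using the equality in (2.4) gives
$$\mathscr I\zeta(x)=h_0(x)F(x)+h_1(x)\{1-F(x)\}+\int h(x,y)|F(x)-F(y)|\,dy .$$
This is bounded below by a positive constant. Indeed, for $x\le1/2$ we have $h_1(x)+\int_x^1h(x,y)\,dy\ge1/(2M)$, and the range $y\le x+1/(4M^2)$ contributes at most $1/(4M)$. The case $x\ge1/2$ is symmetric.

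Since $|\Delta\zeta|\le\Delta F$, we have $\mathscr I_\eta\zeta\to\mathscr I\zeta$ uniformly as $\eta\to0$. Thus $\mathscr I_\eta(C\|\kappa\|_\infty\zeta\pm\phi)\ge0$ for small $\eta$. But $\mathscr I_\eta\psi$ is negative at any negative interior minimum of $\psi$. Therefore
$$|\phi|\le C\|\kappa\|_\infty\zeta. \tag{6.2}$$

Now differentiate the equation, write $\partial_xk_\eta=\dot k_\eta-\partial_yk_\eta$, and integrate by parts in $y$. Almost everywhere,
$$\mathscr I_\eta(\phi')(x)=\kappa'(x)-V'(x)\phi(x)+\{k_\eta(x,1)-k_\eta(x,0)\}\phi(x)-\int\dot k_\eta(x,y)\{\phi(x)-\phi(y)\}\,dy. \tag{6.3}$$

Let $\chi(x)=\min\{1,x/\delta,(1-x)/\delta\}$. On $[\delta,1-\delta]$ we have $\mathscr I_\eta\chi\ge V$. Elsewhere $\mathscr I_\eta\chi\ge c/\delta-C\log(1/\delta)$. So $\mathscr I_\eta\chi\ge cw_\delta$ for all $\delta$ below some constant, and it suffices to treat these $\delta$.

Pointwise, $\mathscr I_\eta|\phi'|\le\operatorname{sign}(\phi')\,\mathscr I_\eta(\phi')$. Multiply by $\chi$, integrate, and use the symmetry of $\mathscr I_\eta$. By (6.1)–(6.3) and (2.6), for any $0<r<1$,
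$$c\int w_\delta|\phi'|\le\int\chi\,|\mathscr I_\eta(\phi')|\le\int|\kappa'|+C\{\log(1/\delta)+r^{\gamma-2}\}\|\kappa\|_\infty+Cr^\gamma\int|\phi'| .$$
For a small constant $r$, the last term is absorbed by the left side. Both bounds of the lemma thus hold for $\phi$, uniformly in small $\eta$.

For general $\kappa$, take smooth $\kappa_\eta\to\kappa$ in $L_1$ without increasing the supremum norm or the variation, and let $\phi_\eta$ solve $\mathscr I_\eta\phi_\eta=\kappa_\eta$. By Helly's theorem, $\phi_\eta$ converges pointwise along a sequence $\eta\to0$. The right-continuous version $\phi_\kappa$ of the limit inherits both bounds.

Finally, $\mathscr I_\eta\phi_\eta\to\mathscr I\phi_\kappa$ in $L_1$. The range $|x-y|\le r$ contributes $O(r)$ uniformly in $\eta$ by (2.6), and dominated convergence applies to the rest. This completes the proof of lemma 1.

*Proof of lemma 2.* Write $\phi=\phi_\kappa$, and let $\kappa$ vanish outside the interval $I$. Then
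$$\mathscr E(\phi,\phi)\le\|\kappa\|_2\Big(\int_I\phi^2\Big)^{1/2},$$
so (2.7) gives the first bound.

Under the additional conditions, $\int_{|y-x|>b}k(x,y)\,dy\ge c\log(1/b)-C$ for every $x$. Also $\int_{x\in I,\,|x-y|>b}k(x,y)\,dx\le C$ for every $y$. Integrate the inequality $\phi(x)^2\le2\{\phi(x)-\phi(y)\}^2+2\phi(y)^2$ against $k$ over $x\in I$, $|y-x|>b$. With (2.7), this gives $\log(1/b)\int_I\phi^2\le C\mathscr E(\phi,\phi)$, and the second bound follows.

### 6.2. The linear representation

For lemmas 3–5 we change the time scale by $x\mapsto F(x)$, so that $F(x)=x$ and $dP=(v-u)\,d\mu$. This map is bi-Lipschitz and takes NPMLEs to NPMLEs. The transformed $\mu$ has bounded densities and satisfies (2.3) and (2.5). No other property of $\mu$ is used in these lemmas. Put
$$\varepsilon=n^{-1/3},\qquad \ell=\log n,\qquad Z=\hat F-F,$$
and let $n$ be large. Call $(u,v)$ *long* if $v-u>\varepsilon$, and *short* otherwise. Call a set *simple* if it has the form $\{u\in I_1,\ v\in I_2,\ v-u\in I_3\}$, where the $I_i$ are intervals, possibly single points.

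For $t\in[0,1]$, $0<\delta\le1$ and $r>0$, let
$$E(t,\delta,r)=\{(u,v):\ v-u\le r,\ \min(|u-t|,|v-t|)\le\delta\}.$$
Then
$$\mu\{E(t,\delta,r)\}\le C\delta\,(r\wedge1)\,w_\delta(t). \tag{6.4}$$
To see this, take $r\le1$. The part with $0<u<v<1$ has measure at most $C\delta r$. If $t\le2\delta$, the part with $u=0$ has measure at most $Cr\le3C\delta r/(t+\delta)$. If $t>2\delta$, that part has measure at most $C\delta$, and it is empty unless $r\ge(t+\delta)/3$. The part with $v=1$ is similar.

**Lemma 3**
*With probability at least $1-1/n$, we have $\min_i(R_i-L_i)\ge n^{-2}$, and*
$$|(P_n-P)(A)|\le C\varepsilon\ell\,\delta\,(r\wedge1)\,w_\delta(t)$$
*for all $t\in[0,1]$, $\varepsilon\le\delta\le1$, $r\ge\varepsilon$ and all simple $A\subset E(t,\delta,r)$.*

*Proof.* Since $P(v-u\le r)\le Cr^2$, the first assertion fails with probability $O(n^{-3})$. The simple sets form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron *et al.*, 2005, th. 5.1), with probability at least $1-1/(2n)$ all of them satisfy
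$$|(P_n-P)(A)|\le C\big\{\sqrt{P(A)\ell/n}+\ell/n\big\}.$$
We may take $r\le1$. Then $P(A)\le C\delta r^2w_\delta(t)$ by (6.4), while $\sqrt{\delta/n}\le\varepsilon\delta$ and $1/n\le\varepsilon\delta r$. The lemma follows.

The rest of the proof of (3.1) is deterministic and takes place on this event.

We shall use the following observation twice. Suppose that a signed measure $\sigma$ satisfies $|\sigma(A)|\le B(r\wedge1)$ for all $r\ge\varepsilon$ and all simple $A\subset E(t,\delta,r)$. Since $1/y=\int_y^\infty r^{-2}dr$, every interval $I\subset[t-\delta,t+\delta]$ satisfies
$$\left|\int_{\rm long}\frac{1(v\in I)}{v-u}\,d\sigma\right|\le\int_\varepsilon^\infty\frac{B(r\wedge1)}{r^2}\,dr\le CB\ell. \tag{6.5}$$
The same bound holds with $u\in I$ in place of $v\in I$, and under the additional restriction $u=0$ or $v=1$. It also holds when $1/y$ is replaced by
$$a_\delta(y)=\frac1y-\frac1{y+\delta}=\int_y^\infty\{r^{-2}-(r+\delta)^{-2}\}\,dr .$$

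**Lemma 4**
*On the event of lemma 3, $\|Z\|_\infty\le C\varepsilon\ell^3$.*

*Proof.* Choose $\delta\in[C_0\varepsilon\ell^2,2C_0\varepsilon\ell^2]$ with $1/\delta$ an integer. The constant $C_0$ is fixed below, and until then the other constants do not depend on it.

For $s\ge\delta$ put $\psi=(Z-s)_+$. This function vanishes at $0$ and on $[1-\delta,1]$, and $\psi(x)+x$ is non-decreasing. Let $I_i=[(i-1)\delta,i\delta)$ and $W_i=w_\delta(i\delta)$, so that $w_\delta\asymp W_i$ on $I_i\cup I_{i+1}$. Call $i$ *active* if $I_i$ meets $\{Z>s\}$, and let $N(s)$ be the sum of $W_i$ over the active $i$. We show that $N(s+3\delta)\le N(s)/2$.

The function $H(x)=\hat F(x)-\psi(x)=\min\{\hat F(x),x+s\}$ is a distribution function. At each observation, $\Delta H\ge\min(\Delta\hat F,v-u)>0$. Since $\hat F$ maximizes the likelihood,
$$0\le P_n\log(\Delta\hat F/\Delta H). \tag{6.6}$$

The integrand is at most $\Delta\psi/\Delta H$. If $\Delta\psi>0$, then $H(v)=v+s$, and so $\Delta H\ge v-u$. If $\Delta\psi<0$, then $H(u)=u+s$, and so $\Delta H\le v-u$. In both cases $\Delta\psi/\Delta H\le\Delta\psi/(v-u)$.

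There is a gain at the boundary. When $\Delta\psi\neq0$, the ratio $\Delta\psi/\Delta H$ equals $\psi(v)/(v+s)$ if $u=0$, and equals $-\psi(u)/(1-u-s)$ if $v=1$. Hence the integrand in (6.6) is at most
$$Y(u,v)=\frac{\Delta\psi}{v-u}-\{1(u=0)\psi(v)+1(v=1)\psi(u)\}\,a_\delta(v-u).$$

We use this bound for the long intervals. By (2.3), and because $\psi$ vanishes on $[1-\delta,1]$,
$$\int_{\rm long}\Delta\psi\,d\mu=-\int_{\rm short}\Delta\psi\,d\mu\le C\varepsilon\int\psi-\int_0^\varepsilon\psi h_0 .$$
Since $ya_\delta(y)=\delta/(y+\delta)\le1$, it follows from (2.5) that
$$P(Y1_{\rm long})\le C\varepsilon\int\psi-\delta\int\psi(x)\Big\{\frac{h_0(x)}{x+\delta}+\frac{h_1(x)}{1-x+\delta}\Big\}dx\le(C\varepsilon-c\delta)\int\psi w_\delta. \tag{6.7}$$

Every active cell has a right neighbour, and monotonicity of $\psi(x)+x$ gives
$$\sup_{I_i}\psi\le2\delta+\delta^{-1}\int_{I_{i+1}}\psi .$$
It also shows that $\psi1_{I_i}$ is a signed mixture of indicators of subintervals of $I_i$, with total weight at most $2\sup_{I_i}\psi+2\delta$. Apply (6.5) to $P_n-P$, with $B=C\varepsilon\ell\delta W_i$, and sum over the active $i$. We obtain
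$$|(P_n-P)(Y1_{\rm long})|\le C\varepsilon\ell^2\Big\{\int\psi w_\delta+\delta^2N(s)\Big\}. \tag{6.8}$$

A short observation contributes positively to (6.6) only if $\psi(v)>0$. Its term is then at most $\log\{1/(v-u)\}\le2\ell$. By (6.4) and lemma 3, $P_n(v\in I_i,\ \text{short})\le C\varepsilon^2\ell\delta W_i$. Thus the short observations contribute at most $C\varepsilon\ell^2\delta^2N(s)$.

Combining this with (6.6)–(6.8), for large $C_0$ we find
$$\int\psi w_\delta\le C\varepsilon\ell^2\delta N(s).$$
On the other hand, if $I_i$ meets $\{Z>s+3\delta\}$, then $\psi\ge\delta$ on $I_{i+1}$. So $\int\psi w_\delta\ge c\delta^2N(s+3\delta)$. Consequently
$$N(s+3\delta)\le (C/C_0)N(s)\le N(s)/2$$
once $C_0$ is large enough.

Now $N(\delta)\le2\delta^{-2}\le n$, and $N(s)<1$ implies $N(s)=0$. After $C\ell$ steps we conclude that $\sup Z\le C\delta\ell$. The reflected argument, with $H(x)=\max\{\hat F(x),x-s\}$, bounds $\sup(-Z)$. This completes the proof of lemma 4.

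Let $\rho=C\varepsilon\ell^3$ be the bound in lemma 4, with $C\ge1$, and write $w=w_\rho$. Define the residual measure $\sigma$ by
$$d\sigma=dP_n-\Delta\hat F\,d\mu=d(P_n-P)-\Delta Z\,d\mu .$$
By (6.4) and lemmas 3 and 4,
$$|\sigma(A)|\le C\rho^2(r\wedge1)\,w(t)\qquad\text{for simple }A\subset E(t,\rho,r),\quad r\ge\varepsilon. \tag{6.9}$$

**Lemma 5**
*On the event of lemma 3, for all $0<t<1$,*
$$\left|\int_{\rm long}\frac{1(u<t\le v)}{v-u}\,d\sigma\right|\le C\rho^2\ell^2w(t).$$

*Proof.* Fix a smooth distribution function $S$ whose density is supported in $[-1,1]$, and put $\Phi(x)=S\{(x-t)/\rho\}$. Let
$$\Phi[x,y]=\int_0^1\Phi'\{x+z(y-x)\}\,dz$$
be its divided difference.

For small $|\tau|$, the function $\hat F+\tau\{\Phi(\hat F)-\Phi(0)\}$, divided by $1+\tau\{\Phi(1)-\Phi(0)\}$, is a distribution function. Differentiating its log-likelihood at $\tau=0$ gives $P_n\Phi[\hat F(u),\hat F(v)]=\Phi(1)-\Phi(0)$. By (2.3), applied to $\Phi\circ\hat F$, the integral of the same function against $\Delta\hat F\,d\mu$ has the same value. Hence
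$$\int\Phi[\hat F(u),\hat F(v)]\,d\sigma=0. \tag{6.10}$$

We next remove $\hat F$ from this identity. For $a<b$ set
$$\Gamma(a,b)=-\partial_a\partial_b\Phi[a,b]=\frac{2\Phi[a,b]-\Phi'(a)-\Phi'(b)}{(b-a)^2},$$
and let $d(x)=|x-t|+\rho$. Both $\Phi'(x)$ and $\Phi[x,y]$ are at most $C/d(x)$, for all $x$ and $y$. If $b-a\le\rho$, then $|\Gamma|\le\|\Phi'''\|_\infty\le C\rho^{-3}$, and $\Gamma=0$ unless $|a-t|\le2\rho$. Thus in all cases
$$|\Gamma(a,b)|\le\frac C{(b-a+\rho)^2}\Big\{\frac1{d(a)}+\frac1{d(b)}\Big\}. \tag{6.11}$$

The divided difference and its first derivatives vanish as either argument tends to infinity. So, for $x\le y$,
$$\Phi[x,y]=\iint_{a\le x,\ b\ge y}\Gamma(a,b)\,da\,db,$$
and the integral converges absolutely by (6.11). Subtracting (6.10) gives
$$\int\Phi[u,v]\,d\sigma=\iint_{a<b}\Gamma(a,b)\big[\sigma(u\ge a,\,v\le b)-\sigma\{\hat F(u)\ge a,\,\hat F(v)\le b\}\big]\,da\,db .$$

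The indicators of the two sets on the right differ by
$$\big[1(u\ge a)-1\{\hat F(u)\ge a\}\big]1(v\le b)+1\{\hat F(u)\ge a\}\big[1(v\le b)-1\{\hat F(v)\le b\}\big].$$
The first term vanishes unless $a\in[0,1]$. Since $\hat F$ is monotone and $\|Z\|_\infty\le\rho$, it is, up to sign, the indicator of a simple subset of $E(a,\rho,b-a+2\rho)$. Likewise the second term vanishes unless $b\in[0,1]$, and is, up to sign, the indicator of a simple subset of $E(b,\rho,b-a+2\rho)$.

By (6.9), (6.11) and symmetry,
$$\left|\int\Phi[u,v]\,d\sigma\right|\le C\rho^2\int_0^1w(a)\int_{-\infty}^\infty\Big\{\frac1{d(a)}+\frac1{d(b)}\Big\}\frac{(|b-a|+\rho)\wedge1}{(|b-a|+\rho)^2}\,db\,da .$$
For $y,z\in[0,1]$ we have the elementary bound
$$\int_{-\infty}^\infty\frac{dx}{(|x-y|+\rho)(|x-z|+\rho)}\le\frac{C\ell}{|y-z|+\rho}.$$
It shows first that the inner integral is at most $C\ell/d(a)$, and then that $\int_0^1w(a)/d(a)\,da\le C\ell w(t)$. Therefore
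$$\left|\int\Phi[u,v]\,d\sigma\right|\le C\rho^2\ell^2w(t). \tag{6.12}$$

It remains to drop the short intervals and replace $\Phi$ by a step. On short intervals, $\Phi[u,v]$ is at most $C/\rho$ and vanishes outside $E=E(t,\rho,\varepsilon)$. This set is a union of two simple sets, so (6.4) and lemma 3 give
$$|\sigma|(E)\le P_n(E)+P(E)+2\rho\mu(E)\le C\rho^2\varepsilon w(t).$$
Hence the short intervals contribute at most $C\rho^2w(t)$ to (6.12).

Finally, $1_{[t,\infty)}-\Phi=\int(1_{[t,\infty)}-1_{[y,\infty)})\,d\Phi(y)$ is a signed mixture, of total weight one, of indicators of subintervals of $[t-\rho,t+\rho]$. By (6.5) and (6.9), replacing $\Phi$ by $1_{[t,\infty)}$ changes the integral over long intervals by at most $C\rho^2\ell w(t)$. This completes the proof of lemma 5.

*Proof of theorem 1.* Return to the original time scale, where long means $\Delta F>\varepsilon$, and note that $w_\rho\circ F\asymp w_\rho$. We have $\Delta\phi_\kappa=\int1(u<t\le v)\,d\phi_\kappa(t)$, and $d\phi_\kappa$ has no mass at $0$ or $1$. Lemmas 5 and 1 give
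$$\left|(P_n-P)(\xi_\kappa1_{\rm long})-\int_{\rm long}\xi_\kappa\,\Delta Z\,d\mu\right|\le C\rho^2\ell^2\int w_\rho\,|d\phi_\kappa|\le C\rho^2\ell^3\|\kappa\|_V .$$
By (2.7), $\int\xi_\kappa\Delta Z\,d\mu=\mathscr E(\phi_\kappa,Z)=\int\kappa Z\,dx$.

Lemma 1 also gives $\mathrm{TV}(\phi_\kappa)\le C\|\kappa\|_V$, and $|\xi_\kappa|\le C\|\kappa\|_\infty$ when $u=0$ or $v=1$. Together with (2.6), these imply
$$\int_{\rm short}|\xi_\kappa|\,d\mu\le C\varepsilon\|\kappa\|_V .$$
Since $|\Delta Z|\le2\rho$ and $\rho^2\ell^3=Cn^{-2/3}\ell^9$, (3.1) follows. The last display also gives $P(|\xi_\kappa|1_{\rm short})\le C\varepsilon^2\|\kappa\|_V$, and Markov's inequality yields (3.2). This completes the proof of theorem 1.

### 6.3. Smoothing the NPMLE

*Proof of theorem 2.* (i) Let $\mathbf z$ be the vector with entries
$$z_i=\int B_i\,d(\hat F-F)=-\int B_i'(\hat F-F)\,dx .$$
The function $B_i'$ is supported in an interval of length at most $C/J$, and satisfies $\|B_i'\|_V\le CJ$ and $\|B_i'\|_2^2\le CJ$. By lemma 2, the linear term in (3.1) for $\kappa=B_i'$ has second moment at most $CJ/(n\lambda_n)$. Theorem 1 therefore gives, uniformly over $\mathscr F$,
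$$J|\mathbf z|^2=O_P\Big(\frac{J^3}{n\lambda_n}+\frac{J^4\ell^{18}}{n^{4/3}}\Big)=O_P(J^{-2\alpha}). \tag{6.13}$$
Here we used $J^3/(n\lambda_n)\asymp J^{-2\alpha}$ and $J\ell^{19}=o(n^{1/3})$.

The remaining step follows the approach of Barron & Sheu (1991). By (2.2) and normalization, there is an $s_0\in\mathscr S_j$ with
$$\int e^{s_0}=1,\qquad\|s_0\|_\infty\le C,\qquad\|\log f-s_0\|_2\le CJ^{-\alpha}.$$
Put $e_n=\sqrt J|\mathbf z|+J^{-\alpha}$. If $s\in\mathscr S_j$, $\int se^{s_0}=0$ and $\|s\|_\infty\le1$, then (2.1) gives
$$l(s_0+s)-l(s_0)=\int s\,d(\hat F-F)+\int s(f-e^{s_0})-\log\int e^{s+s_0}\le Ce_n\|s\|_2-c\|s\|_2^2 .$$
The right side is negative on the sphere $\|s\|_2=C_1e_n$, for a large constant $C_1$. By (2.1), (6.13) and $\alpha>1/2$, this sphere lies in $\{\|s\|_\infty\le1\}$ with probability tending to one.

On that event, concavity shows that $l$ has a global maximizer inside the sphere. The function $\psi=\log(\hat f/f)$ then satisfies $\|\psi\|_\infty\le C$ and $\|\psi\|_2\le Ce_n$. Hence
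$$D(f\|\hat f)=\int f(e^\psi-1-\psi)\le Ce_n^2=O_P(r_n).$$

(ii) Fix a non-degenerate compact interval $I\subset(0,1)$, chosen in case (b) so that $h(x,x)=0$ on $I$. Divide it into $m$ intervals of length $b\asymp(n\lambda_n)^{-1/(2\alpha+3)}$, with left end points $x_i$. Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$. For a small constant $a>0$ and $\tau\in\{0,1\}^m$, put
$$\phi_i(x)=ab^{\alpha+1}\chi\{(x-x_i)/b\},\qquad f_\tau=1+\sum_i\tau_i\phi_i' .$$
Then $\omega_q(\log f_\tau,t)_\infty\le Cab^\alpha\min\{1,(t/b)^q\}$, so $f_\tau\in\mathscr F$ when $a$ is small.

If $\tau$ and $\tau'$ differ only in coordinate $i$, the $\chi^2$ divergence between the corresponding laws of $(L,R)$ is $\mathscr E(\phi_i,\phi_i)$, computed at $f_\tau$. For $x\in I$ we have $V(x)\le C$ and $k(x,y)\le C/|x-y|$. In case (b) we even have $k(x,y)\le C$. It follows that
$$\mathscr E(\phi_i,\phi_i)\le Ca^2b^{2\alpha+3}\lambda_n\le Ca^2/n .$$
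For small $a$, the two laws of the sample are thus within $1/2$ in total variation.

By Assouad's lemma (Tsybakov, 2009, th. 2.12), every estimator $\tilde\tau$ then has expected Hamming error at least $m/4$ at some $\tau$. At that $\tau$, the error is at least $m/8$ with probability at least $1/8$.

Choose $\tilde\tau$ to minimize $\|f_{\tilde\tau}^{1/2}-\tilde f^{1/2}\|_2$. On the event just described,
$$D(f_\tau\|\tilde f)\ge\|f_\tau^{1/2}-\tilde f^{1/2}\|_2^2\ge\tfrac14\|f_\tau^{1/2}-f_{\tilde\tau}^{1/2}\|_2^2\ge cm\,b^{2\alpha+1}\ge cr_n .$$
This completes the proof of theorem 2.

*Proof of theorem 3.* Constants may now depend on $t$ and $K$. Let $\kappa(x)=b^{-1}K\{(t-x)/b\}$ and $I_b=I_b(t)$. We show that $\phi_0=\kappa/I_b$ nearly solves the information equation. Write
$$\mathscr I\kappa(x)-I_b\kappa(x)=\{I_b(x)-I_b\}\kappa(x)-\int_{|y-x|>b}k(x,y)\kappa(y)\,dy+\int_{|y-x|\le b}k(x,y)\{\kappa(x)-\kappa(y)\}\,dy .$$

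By (6.1), $|I_b(x)-I_b|\le Cb^\gamma$ for $|x-t|\le b$. For the other two terms we use
$$k(x,y)\le C\,\frac{h(t,t)+|x-t|+|y-t|}{|x-y|}.$$
The second term is at most $C+Ch(t,t)/(|x-t|+b)$ in absolute value. The third is at most $C\{h(t,t)+b\}/b$ in absolute value, and vanishes for $|x-t|>2b$. Hence
$$\|\mathscr I\kappa-I_b\kappa\|_2\le\{Ch(t,t)+o(1)\}\,b^{-1/2}=o\big(\sqrt{I_b/b}\big),$$
because $I_b\ge c$ always, and $I_b\to\infty$ if $h(t,t)>0$.

It now follows from (2.7) that
$$\mathscr E(\phi_0,\phi_0)=\frac{\int K^2+o(1)}{bI_b},\qquad \mathscr E(\phi_\kappa-\phi_0,\phi_\kappa-\phi_0)\le C\|\kappa-\mathscr I\phi_0\|_2^2=o\Big(\frac1{bI_b}\Big).$$
So $\xi_\kappa$ may be replaced in (3.2) by $\xi_0=\Delta\phi_0/\Delta F$, which has mean zero and variance $\mathscr E(\phi_0,\phi_0)$. Since $|\xi_0|\le C/(b^2I_b)$ and $nb^3\to\infty$, Lindeberg's condition holds. Thus $\sqrt{nbI_b}\,P_n\xi_0$ converges in distribution to $N(0,\int K^2)$.

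Finally, $\|\kappa\|_V\le C/b$ and $I_b\le C\ell$. After multiplication by $\sqrt{nbI_b}$, the remainder in (3.2) is therefore $O_P\{(nb^3)^{-1/6}\ell^{10}\}=o_P(1)$. This completes the proof of theorem 3.
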